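# Phase Coexistence in Large-System Multiuser Detection: A Sharp SNR Bound for Peak-Limited Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the lowest signal-to-noise ratio (SNR) at which the large-system fixed-point equation of multiuser detection can have several solutions. For BPSK users of unknown activity, Tauste Campo, Guillén i Fàbregas and Biglieri gave the necessary condition 13.67 dB. We prove it for activity rates up to 2/3 and show that it fails for rates of 0.98 and above. The best bound valid for all activity rates is the threshold $\gamma_B$ of a fully active system. It satisfies $\gamma_B\ge1+6\cos(\pi/9)$, or 8.22 dB, and is numerically 8.24 dB.

No signal design lowers this threshold. When the peak SNR is below $\gamma_B$, the solution is unique at every load, for every constellation, activity rate and per-user side information. The same holds for the matrix equation of frames of any length, with the peak constraint placed on the frame energy. The results follow from an extremal property of the minimum mean-square error (MMSE) in Gaussian noise: among inputs of a given diameter, in any dimension, two equiprobable points give the fastest relative decay at every SNR. For scalar inputs, we also obtain sharp upper bounds on the transition and critical system loads.

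## I. Introduction

A receiver that does not know which users are transmitting must detect their activity together with their data [2]. In a large randomly spread CDMA system, its performance is described by a fixed-point equation for the multiuser efficiency [3], [4]. This equation may have several solutions, a situation called *phase coexistence*. Iterative detectors can then stop at a solution much worse than the optimum.

Tauste Campo, Guillén i Fàbregas and Biglieri [1] studied coexistence for BPSK users that are active with probability $\alpha$. Their Theorem IV.4 states that, for every $\alpha\in(0,1)$, it requires an SNR $\gamma\ge4(3+2\sqrt2)$, or 13.67 dB. For $\alpha=1$ they give $\gamma\ge3+2\sqrt2$, which is 6 dB lower. The first condition involves neither the load nor the activity rate. We ask how strong such a condition can be, and for how wide a class of signals it can hold.

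Other uniqueness conditions treat one input distribution at a time. Montanari and Tse [5] work below a load threshold for BPSK. Jeon, Ghods, Maleki and Studer [6] express critical loads and noise levels through the MMSE of a given constellation, and evaluate them numerically.

A condition valid for all inputs needs a bound on the slope of the MMSE relative to its value. The single-crossing theorem of Guo, Wu, Shamai and Verdú [7] limits how slowly the MMSE decays, whereas coexistence is caused by fast decay. The derivative bounds in [8] are not relative to the MMSE. The closest result we know is that of Ordentlich and Polyanskiy [9], who showed that strong data-processing constants are attained by binary inputs. It limits the total decay of the MMSE from SNR zero, but does not give the extremal slope at a positive SNR.

We find this slope for inputs of bounded diameter (Theorem III.2). The proof conditions the channel output on two posterior samples, and then uses a level-set comparison in the manner of Talenti [10]. From it we derive the exact SNR threshold (Theorem IV.2) and sharp bounds on the loads at which coexistence occurs (Theorem IV.5). Theorem IV.6 gives ranges of activity rates in which the condition of [1] holds and fails.

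Section II describes the model, and Section III bounds the decay of the MMSE. Section IV applies the bound to phase coexistence, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

There are $K$ users, with a spreading matrix $\boldsymbol S\in\mathbb R^{N\times K}$ whose entries are independent $\mathcal N(0,1/N)$. Over a frame of $n$ symbol intervals, the receiver observes

$$\boldsymbol y_t=\sqrt\gamma\,\boldsymbol S\boldsymbol b_t+\boldsymbol z_t,\qquad t=1,\dots,n,$$

with standard Gaussian noise. The load is $\beta=K/N$.

The frame $(b_1^k,\dots,b_n^k)$ of user $k$ accounts for its data, activity and channel gain. The receiver knows $\boldsymbol S$, and may have side information on each user, such as its gain. The pairs of frame and side information are independent copies of a pair $(X,U)$, which we call the *input*. We exclude the trivial case in which $X$ is a function of $U$.

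**Definition II.1.** The input is *peak-limited* if, almost surely, the conditional law of $X$ given $U$ has a support of Euclidean diameter at most 2.

This holds whenever $\|X\|\le1$, that is, whenever no user is received with frame energy above $\gamma$. The model of [1] is the *ternary input*: $n=1$, there is no side information, and $X$ equals $-1,0,1$ with probabilities $\alpha/2,\,1-\alpha,\,\alpha/2$.

### A. The equivalent single-user channel

For a positive definite $n\times n$ matrix $Q$, let $Y=Q^{1/2}X+Z$, where $Z$ is an independent standard Gaussian vector. Define

$$C=\operatorname{Cov}(X\mid Y,U),\qquad M(Q)=\mathbb E\,C,\qquad m_X(s)=\operatorname{tr}M(sI),\qquad \sigma^2=m_X(0).$$

For a peak-limited input, $0\preceq C\preceq I$. The function $M$ is continuously differentiable, and its derivative in a symmetric direction $H$ is

$$dM(Q)[H]=-\mathbb E[CHC].\tag{1}$$

This is [12, Lemma 4], applied conditionally on $U$; the scalar case is [7, Corollary 2]. In particular, $m_X'(s)=-\mathbb E\operatorname{tr}C^2$.

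For $n=1$, the multiuser efficiency $\eta$ solves [4]

$$\eta^{-1}=1+\beta\gamma\,m_X(\eta\gamma).\tag{2}$$

For general $n$, the effective SNR $s=\eta\gamma$ becomes a matrix, and the equation is

$$Q^{-1}=\gamma^{-1}I+\beta M(Q),\qquad Q\succ0.\tag{3}$$

### B. A note on the meaning of the equations

Equation (2) was obtained by the replica method and has since been justified for Gaussian spreading; see [13] and its references. Equations (2) and (3) also describe the fixed points of the state evolution of approximate message passing (AMP) [14], [15]. Our theorems concern the equations themselves. Only Corollary IV.3 uses their connection with detection.

## III. Decay of the Minimum Mean-Square Error

We measure the decay of the MMSE by

$$F_X(s)=-\frac{s\,m_X'(s)}{m_X(s)}.$$

For equiprobable BPSK we write $m_B$ and $F$. Let $\varphi$ be the standard Gaussian density. The output density is then $\varphi(y)e^{-s/2}\cosh(\sqrt s\,y)$, and the posterior variance is $\operatorname{sech}^2(\sqrt s\,y)$. Hence

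$$m_B(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sZ),\qquad F(s)=s\,\frac{\mathbb E\operatorname{sech}^3(\sqrt sZ)}{\mathbb E\operatorname{sech}(\sqrt sZ)}.\tag{4}$$

From $\operatorname{sech}x\ge e^{-x^2/2}$ and $\int\operatorname{sech}=\pi$ we get the known bounds (cf. [16])

$$\frac{e^{-s/2}}{\sqrt{1+s}}\le m_B(s)\le\sqrt{\frac{\pi}{2s}}\,e^{-s/2}.\tag{5}$$

Now let $\xi$ be a bounded random vector. Let $Y=\xi+Z$ have density $p$, and put $V(y)=\operatorname{Cov}(\xi\mid Y=y)$. Given $Y$, draw a second sample $\xi'$ from the posterior, independently of $\xi$. The conditional density of $Y$ given $(\xi,\xi')=(x,x')$ is

$$\nu_{x,x'}(y)\propto\frac{\varphi(y-x)\,\varphi(y-x')}{p(y)}.$$

The following estimate is the basis of the paper.

**Lemma III.1.** Let $e$ be a unit vector, and suppose that $e^{\mathsf T}\xi$ lies in an interval of length $2w>0$. Then, for all $x,x'$,

$$\int e^{\mathsf T}V(y)e\;\nu_{x,x'}(y)\,dy\le F(w^2).$$

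*Proof:* See Appendix A. ∎

The direction $e$ may depend on the pair $(x,x')$. This is why the next result does not depend on the dimension.

**Theorem III.2.** For every $n$, every peak-limited input and every $s>0$,

$$F_X(s)\le F(s).\tag{6}$$

Equivalently, $m_X(s)/m_B(s)$ is nondecreasing. Without side information, equality holds at some $s>0$ if and only if $X$ is equiprobable on two points at distance 2.

*Proof:* Condition on $U$, and take $\xi=\sqrt sX$, so that $V=sC$. The difference $d=\xi-\xi'$ satisfies $\mathbb E[dd^{\mathsf T}\mid Y]=2V$. Given $(\xi,\xi')$ with $d\ne0$, apply Lemma III.1 with $e=d/\|d\|$ and $w=\sqrt s$. This yields

$$2\,\mathbb E\operatorname{tr}V^2=\mathbb E[d^{\mathsf T}Vd]\le F(s)\,\mathbb E\|d\|^2=2F(s)\,\mathbb E\operatorname{tr}V.$$

Averaging over $U$ and using (1) gives $-s^2m_X'\le sF(s)\,m_X$, which is (6). The equality case is treated at the end of Appendix A. ∎

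Integrating (6) from zero gives

$$m_X(s)\ge\sigma^2m_B(s).\tag{7}$$

For discrete inputs, this weaker inequality also follows from [9].

We will need some properties of the extremal function.

**Lemma III.3.** The function $F$ is concave on $[0,\infty)$, with $F(0)=0$ and $F'\ge1/2$. Moreover,

$$s\ge\frac{F(s)\,(1+2F(s))}{1+F(s)}.\tag{8}$$

*Proof:* See Appendix B. ∎

## IV. Phase Coexistence and System Load

### A. The SNR threshold

For $n=1$ we follow [1] and solve (2) for the load. With $s=\eta\gamma\in(0,\gamma]$, the equation becomes $\beta=\Upsilon_X(s)$, where

$$\Upsilon_X(s)=\frac{1/s-1/\gamma}{m_X(s)},\qquad s\,\frac{d}{ds}\ln\Upsilon_X(s)=F_X(s)-\frac1{1-s/\gamma}.\tag{9}$$

This function tends to infinity at $0$ and vanishes at $\gamma$. It is strictly decreasing wherever $(1-s/\gamma)F_X(s)<1$. We write $\Upsilon_B$ for BPSK, and $\Upsilon_\alpha$, $m_\alpha$, $F_\alpha$ for the ternary input.

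**Definition IV.1.** The *binary threshold* is

$$\gamma_B=\min_{s:\,F(s)>1}\frac{s\,F(s)}{F(s)-1}.$$

Put $G(s)=(1-s/\gamma)F(s)$. By Lemma III.3, $G$ is strictly concave on $[0,\gamma]$ and vanishes at both ends. If $\gamma<\gamma_B$, then $G<1$ throughout. If $\gamma>\gamma_B$, then $G>1$ exactly on an interval $(s_m,s_M)$, on which $\Upsilon_B$ increases.

**Theorem IV.2.**

1. Let $\gamma<\gamma_B$. For every $n$, every peak-limited input and every $\beta\ge0$, equation (3) has exactly one solution. This solution is continuously differentiable in $\beta$, and linearly stable under iteration of (3).
2. Let $\gamma>\gamma_B$. For the ternary input with any $\alpha$ sufficiently close to 1, equation (2) has at least three solutions on an interval of loads.
3. The threshold satisfies $1+6\cos(\pi/9)\le\gamma_B\le8$.

*Proof:* Uniqueness for $n=1$ follows at once from (6) and (9). The full proof of part 1 is in Appendix C.

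For part 2, we use

$$\alpha\,m_B(s)\le m_\alpha(s)\le\alpha\,m_B(s)+1-\alpha.\tag{10}$$

The lower bound comes from revealing the activity to the receiver. The upper bound comes from using the BPSK estimate $\tanh(\sqrt sY)$, whose squared error on an inactive user is at most 1. Thus $\Upsilon_\alpha\to\Upsilon_B$ uniformly on $[s_m,s_M]$ as $\alpha\to1$, and eventually $\Upsilon_\alpha(s_m)<\Upsilon_\alpha(s_M)$. Every load between these two values is attained in each of $(0,s_m)$, $(s_m,s_M)$ and $(s_M,\gamma)$.

For part 3, $F(4)\ge2$ gives the upper bound. By (8),

$$\gamma_B\ge\min_{f>1}\frac{f^2(1+2f)}{f^2-1}.$$

The minimizer solves $f^3-3f-1=0$, so $f=2\cos(\pi/9)$, and the minimum equals $1+3f$. ∎

The lower bound in part 3 is $6.638\ldots$, or 8.22 dB. It improves on the 7.65 dB given in [1] for $\alpha=1$. Numerically, $\gamma_B\approx6.67$, or 8.24 dB. This agrees with the critical noise level $0.1499$ listed in [6, Table I] for QPSK, whose equation is that of real BPSK. None of our proofs uses the numerical value.

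The peak constraint cannot be replaced by an average one. If $U$ reveals the activity of a ternary user, then $m_X=\alpha m_B$. Coexistence then occurs for every $\gamma>\gamma_B$, however small the average SNR $\alpha\gamma$ is. Nor can the constraint be imposed per symbol instead of per frame, since the repetition input $X=\pm(1,\dots,1)/\sqrt n$ is a rotation of BPSK.

**Corollary IV.3.** Let $n=1$, let the input be peak-limited with no side information, and let $\gamma<\gamma_B$. At every load $\beta>0$, AMP with the posterior-mean denoiser attains the optimum mean-square error per user, in the limit of many users followed by many iterations.

*Proof:* Subtracting the mean, we may assume $\mathbb EX=0$. By [14], the limiting error after $i$ iterations is $m_X(s_i)$, where $s_0=0$ and $1/s_{i+1}=1/\gamma+\beta m_X(s_i)$. This sequence increases to the unique solution $s=\eta\gamma$ of (2).

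By [13, Section 2.2], the optimum error converges to the scalar MMSE at the optimizer of the replica potential, provided that the optimizer is unique. Every optimizer solves (2), so this limit is also $m_X(s)$. ∎

### B. Transition and critical loads

In this subsection $n=1$ and $\gamma>\gamma_B$.

**Definition IV.4.** Let $\mathcal B$ be the set of loads at which (2) has more than one solution. When $\mathcal B$ is nonempty, the *transition load* is $\beta_\star=\inf\mathcal B$ and the *critical load* is $\beta^\star=\sup\mathcal B$.

For BPSK these loads are $\Upsilon_B(s_m)$ and $\Upsilon_B(s_M)$. They bound the loads of every other input, after scaling by $\sigma^2$. For the ternary input, $\sigma^2\beta=\alpha\beta$ is the number of active users per chip.

**Theorem IV.5.** For every scalar peak-limited input, $\Upsilon_X$ is strictly decreasing on $(0,s_m]$ and on $[s_M,\gamma]$. If $\mathcal B$ is nonempty, then

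$$\sigma^2\beta_\star\le\Upsilon_B(s_m)<2.36,\qquad\sigma^2\beta^\star\le\Upsilon_B(s_M).\tag{11}$$

For the ternary input, $\alpha\beta_\star\to\Upsilon_B(s_m)$ and $\alpha\beta^\star\to\Upsilon_B(s_M)$ as $\alpha\to1$.

*Proof:* The monotonicity follows from (6) and (9). It implies

$$\mathcal B\subset\Upsilon_X([s_m,s_M]).\tag{12}$$

Indeed, a load with two solutions outside $[s_m,s_M]$ has one on each side. It then lies between $\Upsilon_X(s_m)$ and $\Upsilon_X(s_M)$, and so is also attained inside. By (7), $\sigma^2\Upsilon_X\le\Upsilon_B$, and the bound on $\beta^\star$ follows.

Next, take $\beta\in\mathcal B$. If $\beta>\Upsilon_X(s_m)$, then by (12) the function $\Upsilon_X$ reaches $\beta$ to the right of $s_m$ before falling to zero. In that case $\Upsilon_X(s_m)\in\mathcal B$. So in either case $\beta_\star\le\Upsilon_X(s_m)\le\Upsilon_B(s_m)/\sigma^2$.

Since $F'\ge1/2$ and $F(s)\le s$, we have $G'>0$ on $(0,\gamma/3)$. Hence $s_M\ge\gamma/3>2$. As $s_m$ minimizes $\Upsilon_B$ on $(0,s_M]$, (5) gives

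$$\Upsilon_B(s_m)\le\Upsilon_B(2)<e\sqrt3/2<2.36.$$

Finally, for the ternary input, $\mathcal B$ contains the interval $(\Upsilon_\alpha(s_m),\Upsilon_\alpha(s_M))$. The two limits follow from this, (10) and (12). ∎

### C. Users with unknown activity

We now return to the condition of [1]. It was derived from high-SNR estimates of the MMSE that are not uniform in $\alpha$, and its validity depends on the activity rate.

**Theorem IV.6.** Consider the ternary input.

1. If $\alpha\le2/3$ and $\gamma\le23.29$ (13.67 dB), then (2) has a unique solution at every load.
2. If $\alpha\ge0.98$, then (2) has at least three solutions at $\gamma=20$ (13.01 dB) and $\beta=2.4$. If $\alpha\ge0.995$, it has at least three solutions at $\gamma=10$ (10 dB) and $\beta=2$.

*Proof:* Part 1 is proved in Appendix D. For part 2, (5) gives $m_B(2)>0.212$ and $m_B(6)<0.0255$. By (10), in the first case $\Upsilon_\alpha(2)<2.17$ and $\Upsilon_\alpha(6)>2.56$. In the second case $\Upsilon_\alpha(2)<1.90$ and $\Upsilon_\alpha(6)>2.18$. In both cases there is a solution in each of $(0,2)$, $(2,6)$ and $(6,\gamma)$. ∎

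The lower bound on the transition load in [1, Theorem IV.4] also needs a restriction on $\alpha$. As $\gamma\to\infty$, that bound tends to $\sqrt{e/(4\pi\alpha(1-\alpha))}$, which exceeds $3.3$ at $\alpha=0.98$. At this activity rate, coexistence occurs for all $\gamma\ge20$, because the logarithmic derivative in (9) increases with $\gamma$. Then (11) gives $\beta_\star<2.41$.

## V. Conclusions

Among inputs of bounded diameter, equiprobable antipodal signaling has the fastest relative MMSE decay at every SNR. As a result, it is the first to produce phase coexistence as the peak SNR grows. Its threshold, about 8.24 dB, is a necessary condition for all peak-limited inputs, and no larger constant holds for all activity rates of the ternary model. The 13.67 dB condition of [1] holds for $\alpha\le2/3$, but the 6 dB shift in the onset of coexistence disappears as $\alpha\to1$. We have not located the activity rate, between $2/3$ and $0.98$, at which that condition first fails.

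## Appendix A: Proof of Lemma III.1

*Reduction to a line.* We may assume that $e^{\mathsf T}\xi$ is not constant. Fix $y_0\perp e$, and define

$$\Lambda(t)=\ln\mathbb E\exp\big(t\,e^{\mathsf T}\xi+y_0^{\mathsf T}\xi-\|\xi\|^2/2\big).$$

At $y=y_0+te$, the posterior mean and variance of $e^{\mathsf T}\xi$ are $\Lambda'(t)$ and $\Lambda''(t)=e^{\mathsf T}V(y)e$. Also, $p(y)=\varphi(y)e^{\Lambda(t)}$. Along this line, $\nu_{x,x'}$ is therefore proportional to $e^{-W(t)}$, where

$$W(t)=t^2/2-ht+\Lambda(t),\qquad h=e^{\mathsf T}(x+x').$$

By Fubini's theorem, it suffices to prove that, for every $y_0$,

$$\frac{\int\Lambda''e^{-W}dt}{\int e^{-W}dt}\le F(w^2).\tag{13}$$

*Growth of the posterior mean.* Let $x_0$ be the center of the interval that contains $e^{\mathsf T}\xi$, and write $\Lambda'(t)=x_0+w\tanh\psi(t)$. Since $(e^{\mathsf T}\xi-x_0)^2\le w^2$,

$$\Lambda''\le w^2-(\Lambda'-x_0)^2.$$

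This says that $\psi'\le w$. Equality at any point requires that $e^{\mathsf T}\xi$ take only the values $x_0\pm w$. For $A<B$,

$$\tanh B-\tanh A=\frac{2\sinh(B-A)}{\cosh(B+A)+\cosh(B-A)}\le2\tanh\frac{B-A}2,$$

with equality only if $A+B=0$. Hence, on any interval $[a,b]$ of length $2\ell$,

$$\Lambda'(b)-\Lambda'(a)\le2w\tanh(w\ell).\tag{14}$$

*Symmetrization.* The function $W$ is smooth, and $W''\ge1$. For each $\ell>0$ it therefore has exactly one sublevel interval $[a(\ell),b(\ell)]$ of length $2\ell$, and the endpoints are smooth in $\ell$. Put $u(\ell)=W(a)=W(b)$. Differentiating $b-a=2\ell$ gives

$$u'(\ell)\left(\frac1{W'(b)}+\frac1{|W'(a)|}\right)=2.$$

Thus $u'$ is the harmonic mean of $W'(b)$ and $|W'(a)|$, and is at most their arithmetic mean. With (14), this gives

$$u'(\ell)\le\ell+\frac{\Lambda'(b)-\Lambda'(a)}2\le\ell+w\tanh(w\ell)=u_0'(\ell),$$

where $u_0(\ell)=\ell^2/2+\ln\cosh(w\ell)$. So $e^{u_0-u}$ is nondecreasing.

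Integrating over sublevel intervals, we get $\int e^{-W}dt=2\int_0^\infty e^{-u}d\ell$. In the same way, by (14) and an integration by parts,

$$\int\Lambda''e^{-W}dt=\int_0^\infty[\Lambda'(b)-\Lambda'(a)]\,u'e^{-u}\,d\ell\le2\int_0^\infty w^2\operatorname{sech}^2(w\ell)\,e^{-u}\,d\ell.\tag{15}$$

Consider the probability density proportional to $e^{-u_0}$ on $(0,\infty)$. Under it, the decreasing function $\operatorname{sech}^2(w\ell)$ and the nondecreasing function $e^{u_0-u}$ have nonpositive covariance. Therefore

$$\frac{\int_0^\infty w^2\operatorname{sech}^2(w\ell)\,e^{-u}d\ell}{\int_0^\infty e^{-u}d\ell}\le\frac{\int_0^\infty w^2\operatorname{sech}^2(w\ell)\,e^{-u_0}d\ell}{\int_0^\infty e^{-u_0}d\ell}.$$

By (4), the right side is $F(w^2)$. This proves (13). ∎

*Equality in Theorem III.2.* Suppose that there is no side information and that equality holds in (6). Then equality holds in (13) for some distinct points $x,x'$ of the support of $\xi$, with $e=(x-x')/\|x-x'\|$, $w=\sqrt s$ and some $y_0$. By (15) and continuity, (14) is an equality on every sublevel interval. So $e^{\mathsf T}\xi$ takes only two values, $2w$ apart, and $\psi(a)+\psi(b)=0$. Letting $\ell\to0$ gives $\Lambda'(t_0)=x_0$ at the minimizer $t_0$ of $W$.

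It follows that $\|x-x'\|=2w$. A third support point would have the same projection as one of $x,x'$, and would be farther than $2w$ from the other. The support is therefore $\{x,x'\}$.

Translate so that $x'=-x$, which gives $h=x_0=0$. Then $\Lambda'(t_0)=0$ and $W'(t_0)=0$ force $t_0=0$. Finally, $\Lambda'(0)=0$ says that the two points are equiprobable. The converse is immediate. ∎

## Appendix B: Proof of Lemma III.3

A law on $[0,\infty)$ is a *generalized gamma convolution* if its Laplace transform has the form

$$\exp\Big(-as-\int_{(0,\infty)}\ln(1+s/t)\,\rho(dt)\Big),\tag{16}$$

with $a\ge0$ and $\rho$ a nonnegative measure. This class is closed under scaling and weak limits. Bondesson's theorem [11] states that it contains every probability density proportional to $r^{b-1}\prod_{j=1}^J(1+c_jr)^{-g_j}$ with positive parameters.

Let $T$ have density $\frac12\operatorname{sech}(\pi\tau/2)$. Its characteristic function is $\operatorname{sech}$, so

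$$\mathbb E\operatorname{sech}(\sqrt sZ)=\mathbb E\,e^{-sT^2/2}.$$

By the product formula for $\cosh$, the density of $T^2$ is

$$\tfrac12\,r^{-1/2}\prod_{j\ge1}\Big(1+\frac r{(2j-1)^2}\Big)^{-1}.$$

The normalized finite products converge to it in $L^1$, by dominated convergence. Hence $\mathbb E\operatorname{sech}(\sqrt sZ)$ has the form (16). Differentiating the logarithm of $m_B$ in (4) gives

$$F(s)=\Big(\frac12+a\Big)s+\int\frac s{s+t}\,\rho(dt).$$

This function is concave, vanishes at zero, and has slope at least $1/2$.

For (8), let $w=\sqrt s$ and $g(t)=w\tanh(wt)$. Take expectations under the density proportional to $e^{-u_0(t)}$ on $\mathbb R$, with $u_0$ as in Appendix A. Then $\mathbb Eg'=F$ and $\mathbb Eg^2=s-F$. Integration by parts gives $\mathbb E[u_0'g]=F$ and $\mathbb E[(u_0')^2]=\mathbb Eu_0''=1+F$. The Cauchy–Schwarz inequality yields $F^2\le(1+F)(s-F)$, which is (8). ∎

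## Appendix C: Proof of Theorem IV.2, Part 1

Put $\Sigma=Q^{-1}$ and $\Phi(\Sigma)=\gamma^{-1}I+\beta M(\Sigma^{-1})$, so that (3) reads $\Sigma=\Phi(\Sigma)$. We show that every fixed point is strictly stable, and then count the fixed points.

*Stability.* Fix a solution $Q$. Let $\xi=Q^{1/2}X$ and $V=Q^{1/2}CQ^{1/2}$. Equation (3) gives

$$\beta\,\mathbb EV=I-Q/\gamma.\tag{17}$$

In particular, $Q\preceq\gamma I$. By (1), $d\Phi[D]=\beta\,\mathbb E[CQDQC]$. In the coordinates $H=Q^{1/2}DQ^{1/2}$, this derivative becomes

$$\mathcal T(H)=\beta\,\mathbb E[VHV].$$

The operator $\mathcal T$ is self-adjoint and positive semidefinite for the trace inner product on symmetric matrices. Its largest eigenvalue $\lambda$ is the maximum of $\beta\,\mathbb E\operatorname{tr}(VHVH)$ subject to $\operatorname{tr}H^2=1$.

Split $H=H_+-H_-$ into its positive and negative parts. Since $\operatorname{tr}(VH_+VH_-)\ge0$, replacing $H$ by $H_++H_-$ preserves the constraint and does not decrease the objective. So there is a maximizer $H\succeq0$. For this $H$, put

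$$\bar s=\operatorname{tr}(H^2Q)\in(0,\gamma],\qquad R=Q-\bar sI,$$

so that $\operatorname{tr}(H^2R)=0$.

Let $d=\xi-\xi'$ as before. Then $\lambda=\frac\beta2\,\mathbb E[(Hd)^{\mathsf T}V(Hd)]$. For a unit vector $e$, and given $U$, the projection $e^{\mathsf T}\xi$ lies in an interval of length $2\sqrt{e^{\mathsf T}Qe}$. When $Hd\ne0$, apply Lemma III.1 with $e=Hd/\|Hd\|$, and bound the concave function $F$ by its tangent at $\bar s$:

$$\mathbb E\big[(Hd)^{\mathsf T}V(Hd)\mid\xi,\xi',U\big]\le\|Hd\|^2F(e^{\mathsf T}Qe)\le d^{\mathsf T}H\big(F(\bar s)I+F'(\bar s)R\big)Hd.$$

When $Hd=0$, both ends vanish. Now take expectations, using $\mathbb E[dd^{\mathsf T}]=2\,\mathbb EV$ and (17):

$$\lambda\le\operatorname{tr}\Big[H\big(F(\bar s)I+F'(\bar s)R\big)H\Big(\big(1-\tfrac{\bar s}\gamma\big)I-\tfrac R\gamma\Big)\Big]=G(\bar s)-\frac{F'(\bar s)}\gamma\operatorname{tr}(HRHR).$$

Since $H\succeq0$, we have $\operatorname{tr}(HRHR)=\operatorname{tr}[(H^{1/2}RH^{1/2})^2]\ge0$. Therefore $\lambda\le G(\bar s)<1$ when $\gamma<\gamma_B$. All eigenvalues of $d\Phi$ at a fixed point thus lie in $[0,1)$.

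*Counting.* Since $0\preceq M\preceq I$, every fixed point satisfies

$$\gamma^{-1}I\preceq\Sigma\preceq(\gamma^{-1}+\beta)I.$$

For bounded $\beta$, the fixed points therefore stay in a compact set of positive definite matrices. At each of them, $\mathrm{id}-d\Phi$ is invertible. By the implicit function theorem and compactness, their number is finite and locally constant in $\beta\ge0$, and each is continuously differentiable in $\beta$. At $\beta=0$ there is exactly one. ∎

## Appendix D: Proof of Theorem IV.6, Part 1

Let $\theta=\sqrt s\,y$ and $c=e^{s/2}(1-\alpha)/\alpha$. The density of $\theta$ is proportional to $e^{-\theta^2/(2s)}(c+\cosh\theta)$. The posterior variance is

$$v(\theta)=\frac{d^2}{d\theta^2}\ln(c+\cosh\theta)=\frac{1+c\cosh\theta}{(c+\cosh\theta)^2}.$$

By (1), $F_\alpha(s)=s\,\mathbb Ev$, where the expectation is under the density proportional to $\sqrt v\,e^{-P}$, with

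$$P(\theta)=\frac{\theta^2}{2s}-\frac12\ln(1+c\cosh\theta).$$

Put $k=v'/(2v)$. Then $k'+v=1/s-P''\ge0$, because $\ln(1+c\cosh\theta)$ is convex. The logarithmic derivative of the density is $k-P'$. Integrating $(k+P')'=1/s-v$ by parts gives

$$\mathbb Ev=1/s+\mathbb Ek^2-\mathbb E(P')^2\le1/s+\mathbb Ek^2.$$

Let $\bar v=\max v$. Since $(k^2+v)'=2k(k'+v)$, the quantity $k^2+v$ does not decrease as we move in a direction in which $v$ increases. As $v$ vanishes at infinity, such a move ends at a point where $k=0$. Hence $k^2+v\le\bar v$ everywhere, and

$$F_\alpha(s)\le(1+s\bar v)/2.\tag{18}$$

Maximizing over $\cosh\theta\ge1$ gives $\bar v=1/(1+c)$ for $c\le2$, and $\bar v=c^2/(4(c^2-1))$ for $c\ge2$. This decreases in $c$, and $\alpha\le2/3$ gives $c\ge e^{s/2}/2$.

By (9), it suffices to show that $(1-s/\gamma)F_\alpha(s)<1$ on $(0,\gamma)$ for $\gamma=23.29$. Smaller values of $\gamma$ then follow.

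For $s\le\ln16$, we have $s\bar v\le s/(1+e^{s/2}/2)\le s/(1+es/4)<1$. So $F_\alpha(s)<1$.

For $s\ge\ln16$, we have $\bar v\le\frac14+\frac1{e^s-4}$. Substituting in (18) and completing the square, it is enough that

$$\frac{4s\,(23.29-s)}{e^s-4}<(s-9.645)^2+0.133.$$

The left side is decreasing on $[\ln16,23.29]$, so the following bounds complete the proof.

| Range of $s$ | Left side is below | Right side is above |
|---|---|---|
| $[\ln16,\,4.5]$ | 19 | 26 |
| $[4.5,\,7]$ | 4 | 7 |
| $[7,\,9]$ | 0.42 | 0.54 |
| $[9,\,23.29]$ | 0.07 | 0.13 |

∎
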